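# Nearly Tight Bounds for Polynomial Division and Triangular Toeplitz Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the Boolean complexity of dividing a polynomial of degree $2n$ by a monic polynomial of degree $n$ with absolute error $2^{-\ell}$. Let their coefficients be bounded by $2^{\tau_1}$ and $2^{\tau_2}$ and the roots of the divisor by $2^\rho$, where $0\le\rho\le\tau_2$ and $2\lg n\le\tau_2\le n(\rho+1)$. The complexity is
$$\widetilde\Theta\big(n(\ell+\tau_1+n\rho+\sqrt{n\tau_2})\big).$$
Thus, for roots in the unit disc, short coefficients and low accuracy, the quadratic bound of Pan and Tsigaridas can be lowered to $n^{3/2}$ and no further. The exponent $3/2$ persists for exact integer input with $O(\lg^4n)$-bit coefficients and output in binary.

The main step is an extremal problem. We bound the entries of the inverse of a unit triangular Toeplitz matrix explicitly in terms of the degree $n$, the norm, and the root radius $R\ge1$ of the associated polynomial. For norm bounds between $2R$ and $(1+R)^n$, we construct examples showing that the estimate is sharp up to polynomial factors in the norm and in the entries.

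## 1 Introduction

**Table 1.** Division with remainder, in the parameter range of the abstract. Here $L=\ell+\tau_1+n\rho+\sqrt{n\tau_2}$.

| | Bits per coefficient | Boolean cost |
|---|---|---|
| [PT14, Theorem 11] | $\lambda=O(\ell+\tau_1+(\tau_2+n\rho+n)\lg n)$ | $O_B(n\lg^2n\;\mu(\lambda))$ |
| Upper bound, Theorem 9 | $O(L)$ | $O_B(n\lg n\;\mu(L))$ |
| Lower bound, Theorem 9 | $\Omega(L)$ | $\Omega(nL)$ |

Table 1 compares estimates for approximate polynomial division, which amounts to solving a triangular Toeplitz system. Pan and Tsigaridas [PT14] build their bounds for Vandermonde and Cauchy matrices on this operation. They measure the divisor in two ways, by its coefficients and by its roots. We ask how much these two pieces of information are worth together.

The division algorithms of Schönhage [Sch82] and their successors [Kir98, KS13, PT14] use $\Omega(n)$ extra bits per coefficient. Their cost is therefore quadratic even if the coefficients are short and the roots lie in the unit disc. (The abbreviated term $n^2\rho$ in [PT14] stands for $n^2(\rho+1)$.) Moroz [Mor21] removed the quadratic term for multipoint evaluation in the unit disc, by avoiding divisions of high degree. For division itself we find that the term can be reduced but not removed.

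The answer is governed by the entries $c_0,c_1,\dots$ of the inverse Toeplitz matrix. Suppose that the divisor has its roots in $|x|\le R$ and has modulus at most $e^h$ on the unit circle. The best general estimates that we know are
$$|c_N|\le\binom{n+N-1}{N}R^N\qquad\text{and}\qquad|c_N|\le R^Ne^{\sqrt{8Nh}}.$$
The first ignores the norm and is attained by $(x-R)^n$; see [PSS18] for its role in the transient growth of recurrences. The second ignores the degree and is the classical consequence of Harnack's inequality. Our results are as follows.

- We bound $|c_N|$ by an explicit function of $n$, $N$, $h$ and $R\ge1$ (Theorem 3).
- For each integer $0<k<n$ we construct a divisor with a $k$-fold root at $R$. It attains the corresponding bound for all $N$ at once, up to polynomial factors in the norm and in $c_N$ and an additive $O(n)$ (Theorem 6).
- For $R=1$ and $\lg n\ll\tau_2\ll n$, the worst-case loss of accuracy from dividend to quotient is $(2.994\ldots+o(1))\sqrt{n\tau_2}$ bits (Corollary 8).
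- We deduce the bounds of Table 1 (Theorem 9) and give a lower bound for exact integer input (Theorem 11).

For $R=1$ the root distribution of our examples is known from another problem, that of maximizing the multiplicity of a root for a given norm. See Lachance, Saff and Varga [LSV79], and the work on the Erdős–Turán inequality in [AM96, SW21]. Its discretization by quantiles is standard [Tot94]. To our knowledge, the new facts are that this distribution and its analogue for $R>1$ minimize the modulus throughout the zero-free disc (Lemma 2), and that this forces individual coefficients to be extremal (Lemma 5).

**Notation.** $O_B$ refers to bit complexity, and a tilde hides logarithmic factors. $\mu(\lambda)=\widetilde O(\lambda)$ is the cost of multiplying $\lambda$-bit integers, and $\lg=\log_2$. $\mathbb T$ is the unit circle. For a polynomial $F$, $\|F\|_\infty$ is the largest modulus of a coefficient and $\|F\|_{\mathbb T}=\max_{\mathbb T}|F|$. Thus $\|F\|_\infty\le\|F\|_{\mathbb T}\le(\deg F+1)\|F\|_\infty$.

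## 2 Preliminaries

### 2.1 Division and Toeplitz inversion

For a monic polynomial $t$ of degree $n\ge2$ write
$$f(z)=z^nt(1/z),\qquad 1/f(z)=\sum_{N\ge0}c_Nz^N.$$
Then $f(0)=1$ and $\|f\|_{\mathbb T}=\|t\|_{\mathbb T}$. The roots of $t$ lie in $|x|\le R$ exactly when $f$ has no zero in $|z|<1/R$.

Let $T$ be the lower triangular Toeplitz matrix of order $n+1$ whose first column holds the coefficients of $f$. The first column of $T^{-1}$ is $(c_0,\dots,c_n)$. The quotient of $x^{n+N}$ by $t$ is
$$c_0x^N+c_1x^{N-1}+\dots+c_N.\tag{1}$$

### 2.2 Green functions

We use standard potential theory [Ran95]. Let $U$ be the unit disc, or the complement of a closed circular arc in the Riemann sphere. Let $g$ be its Green function, extended by zero outside $U$, and let $\delta$ be its hyperbolic distance. Then
$$g(z,z')=\Gamma(\delta(z,z')),\qquad \Gamma(\delta)=\ln\coth\frac\delta2=2\sum_{j\text{ odd}}\frac{e^{-j\delta}}j .$$
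Harnack's inequality states that $W(z)\le e^{\delta(z,z')}W(z')$ for every nonnegative harmonic function $W$ on $U$.

### 2.3 The extremal potential

Fix $R\ge1$ and a real number $k$ with $0<k<n$. Write
$$a=1/R,\quad b=\tfrac12\ln R,\quad\beta=\tanh b,\quad\sigma=\max\{k/n,\beta\},\quad m=k/\sigma\le n .$$
Our estimates use the two quantities
$$H_k=\frac m2\big[(1+\sigma)\ln(1+\sigma)+(1-\sigma)\ln(1-\sigma)\big]+kb+m\ln\cosh b,\tag{2}$$
$$\Phi_k(N)=2\int_0^N\operatorname{arsinh}\frac{(2p+m)\sinh b+k\cosh b}{2\sqrt{p(p+m)}}\,dp.\tag{3}$$
We have $dH_k/dk=\operatorname{artanh}\sigma+b$, and $H_k$ increases from $0$ to $n\ln(1+R)$. Every monic $t$ with roots in $|x|\le R$ has $1\le\|t\|_{\mathbb T}\le(1+R)^n$. So the numbers $e^{H_k}$ parametrize all nontrivial norm bounds.

Put
$$\gamma=\sqrt{\frac{\sigma^2-\beta^2}{1-\sigma^2}},\qquad E=\{e^{i\theta}:|\tan(\theta/2)|\ge\gamma\},$$
and let $U$ be the component of the complement of $E$ that contains $0$. If $\gamma>0$, then $E$ is an arc centred at $-1$ and $m=n$. If $\gamma=0$, then $U$ is the unit disc, $a<1$, and we set $g(\cdot,\infty)=0$. In both cases $a\in U$. Define
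$$u(z)=H_k+m\,g(z,\infty)-k\,g(z,a).$$
The next lemma is a direct calculation, given in the Appendix.

**Lemma 1.**

1. $u(0)=0$, $u=H_k$ on $E$, and $u\le H_k$ on $\mathbb T$.
2. For $|z|\le1$,
$$u(z)=k\ln|1-Rz|+\int_0^{2\pi}\ln|z-e^{i\theta}|\,\psi(\theta)\,d\theta .$$
The density $\psi$ is even, vanishes off $E$, and is positive almost everywhere on $E$. It satisfies $\psi\le n/(2\pi)$ and $\int_0^{2\pi}\psi=n-k$.
3. For $N>0$, $\ \max_{0<x<a}x^Ne^{u(x)}=e^{-\Phi_k(N)}$.

## 3 Growth of the quotient and the remainder

**Lemma 2 (Minimum modulus).** Let $f$ have degree at most $n$ and no zero in $|z|<a$. If $f(0)=1$ and $\|f\|_{\mathbb T}\le e^{H_k}$, then $\ln|f(z)|\ge u(|z|)$ for $|z|<a$.

*Proof.* The hypotheses are invariant under rotation, so it suffices to treat a real point $x\in(0,a)$.

1. *We have $g(z,x)\le g(a,x)$ whenever $|z|\ge a$.*

   By the maximum principle and conjugation we may assume $z=ae^{i\theta}$ with $0<\theta\le\pi$. We use the usual reflection argument. Let $*$ denote reflection in the line through $0$ and $e^{i\theta/2}$, and let $\Pi$ be the open side of this line that contains $x$.

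   Reflection moves the points of $\Pi$ away from $1$, so it maps $E\cap\Pi$ into $E$. Hence $g(\zeta,x)-g(\zeta^*,x)$ vanishes on the boundary of $\Pi\cap U$. It is superharmonic inside, because $g(\cdot,x)$ is subharmonic away from $x$. It is therefore nonnegative, and $\zeta=a$ gives the claim.

2. *Let $\delta_0=\delta(0,x)$ and $\kappa=g(x,a)/g(0,a)$. Then $\kappa\ge e^{\delta_0}$, and $g(x,z)\le\kappa\,g(0,z)$ for all $z\in U$ with $|z|\ge a$.*

   As a positive sum of exponentials, $\Gamma$ is log-convex. So $\Gamma(\delta)/\Gamma(\delta+\delta_0)$ decreases to $e^{\delta_0}$ as $\delta$ grows. By symmetry $[0,a]$ is a geodesic, so this ratio equals $\kappa$ at $\delta=\delta(x,a)$. Step 1 gives $\delta(x,z)\ge\delta(x,a)$. The triangle inequality now yields
$$\frac{g(x,z)}{g(0,z)}\le\frac{\Gamma(\delta(x,z))}{\Gamma(\delta(x,z)+\delta_0)}\le\kappa .$$

3. *Conclusion.*

   Let $W=H_k+m\,g(\cdot,\infty)-\ln|f|$. List the zeros $z_j$ of $f$ in $U$ with multiplicity. If $\gamma>0$, include $\infty$ with multiplicity $n-\deg f$. Then
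$$W=W_0+\sum_jg(\cdot,z_j),$$
   where $W_0$ is harmonic in $U$ and has nonnegative lower limits on $E$. Thus $W_0\ge0$.

   Apply Harnack's inequality to $W_0$ and step 2 to the other terms. Since $u(0)=0$, we obtain
$$W(x)\le\kappa W(0)=\kappa\,k\,g(0,a)=k\,g(x,a).$$
   This says that $\ln|f(x)|\ge u(x)$. ∎

**Theorem 3.** Let $R\ge1$ and $0<k<n$. Let $t$ be monic of degree $n$, with roots in $|x|\le R$ and $\|t\|_{\mathbb T}\le e^{H_k}$. Then for all $N\ge1$,
$$|c_N|\le e^{\Phi_k(N)},\qquad\|x^{n+N}\bmod t\|_{\mathbb T}\le(N+2)\,e^{H_k+\Phi_k(N)} .$$

*Proof.* Cauchy's estimate and Lemma 2 give $|c_N|\le x^{-N}e^{-u(x)}$ for $0<x<a$. Lemma 1(3) gives the first bound. Since $\Phi_k$ is increasing, the quotient (1) is at most $(N+1)e^{\Phi_k(N)}$ on $\mathbb T$. The second bound follows. ∎

## 4 A worst-case divisor

Now let $k$ be an integer. For $1\le j\le n-k$ define $\zeta_j=e^{i\theta_j}\in E$ by $\int_0^{\theta_j}\psi=j-\frac12$. These points are closed under conjugation. Since $\psi\le n/(2\pi)$, their angular distances are at least $2\pi/n$ from one another and at least $\pi/n$ from $1$. Set
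$$t_k(x)=(x-R)^k\prod_j(x-\zeta_j),\qquad f_k(z)=(1-Rz)^k\prod_j(1-\bar\zeta_jz).$$

**Lemma 4 (Discretization).** For $|z|\le1$ we have $|f_k(z)|\le6n\,e^{u(z)}$. If in addition $|z-\zeta_j|\ge1/n$ for all $j$, then $|f_k(z)|\ge e^{u(z)}/(2n)$. Moreover $|f_k'(\zeta_j)|\ge e^{H_k}/2$ for all $j$.

*Proof.* Let $\varphi(\theta)=\ln\max\{|z-e^{i\theta}|,1/n\}$. Its total variation is at most $2\ln(2n)$. The function $\#\{j:\theta_j\le\theta\}-\int_0^\theta\psi$ has modulus at most $1/2$ and vanishes at $0$ and $2\pi$. Integration by parts gives
$$\Big|\sum_j\varphi(\theta_j)-\int\varphi\,\psi\Big|\le\ln(2n).$$
If the angle between $z$ and $e^{i\theta}$ is $\theta'\in[0,\pi]$, then $|z-e^{i\theta}|\ge\theta'/\pi$. Hence
$$0\le\int\big(\varphi-\ln|z-e^{i\theta}|\big)\psi\,d\theta\le\frac n\pi\int_0^{\pi/n}\ln\frac{\pi}{n\theta'}\,d\theta'=1.$$
With Lemma 1(2) and $2e<6$, these estimates prove the first two claims. At $z=\zeta_j$ only the $j$-th term is truncated, and it equals $-\ln n$. So $|f_k'(\zeta_j)|/n\ge e^{u(\zeta_j)}/(2n)$, and $u(\zeta_j)=H_k$. ∎

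A small value of $f_k$ shows only that some coefficient of $1/f_k$ is large. To control a prescribed coefficient we integrate along an exact path of steepest descent, on which no cancellation occurs.

**Lemma 5 (From a small value to a large coefficient).** Let $0<a\le1$ and $k\ge1$, and let
$$F(z)=(1-z/a)^k\prod_{\zeta\in Z}(1-\bar\zeta z)$$
have degree $d$. Assume that the set $Z\subset\mathbb T$ is closed under conjugation and has angular distance at least $\pi/d$ from $1$. For $N\ge1$ put $D=N+d$ and $v=\max_{0\le x\le a}x^NF(x)$. Then the coefficient of $z^N$ in $1/F$ is at least
$$\frac1{500\,D^4v}-\sum_{\zeta\in Z}\frac1{|F'(\zeta)|}.$$

*Proof.* Let $G(z)=z^NF(z)$. On $[0,a]$ we have $0\le G\le v$, and $G(x_0)=v$ for some $x_0\in(0,a)$.

1. *The path.*

   The polynomial $G$ is a branched covering of the plane. So there is a continuous, piecewise analytic path $z(y)$, $y\ge v$, with $z(v)=x_0$ and $G(z(y))=y$. It avoids the zeros of $G$ and tends to infinity. Since $G$ is real, we may reflect the parts below the real axis and assume that $\vartheta(y)=\arg z(y)\in[0,\pi]$.

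   All zeros of $G$ lie in the closed unit disc, so $\operatorname{Re}(zG'/G)\ge N\ge1$ at the points of the path with $|z|\ge1$. There $d\ln z/d\ln y=G/(zG')$ has positive real part and modulus at most $1$. Hence the path meets $\mathbb T$ exactly once, say at $y=y_1$, and
$$|d\vartheta/d\ln y|\le1\quad\text{for }y\ge y_1.\tag{4}$$

2. *The contour.*

   Follow the path to a large radius, go counterclockwise along that circle to the negative axis, and return along the mirror image. The winding number is $1$ about the points of $[-1,x_0)$ that are off the contour, and $0$ about such points of $(x_0,1]$. In particular it is $1$ about $0$ and $0$ about $a$.

   Each $\zeta\in Z$ is joined to $1$ or $-1$ by an arc of $\mathbb T$ that misses the contour, so its winding number is $0$ or $1$. The residue of $1/(zG)$ at $\zeta$ has modulus $1/|F'(\zeta)|$. The residue at $0$ is the required coefficient.

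   As the radius grows, the contribution of the large arc tends to zero, and
$$\frac1{2\pi i}\oint\frac{dz}{zG(z)}\longrightarrow\frac1\pi\int_v^\infty\frac{d\vartheta(y)}y=\frac1\pi\int_v^\infty\frac{\vartheta(y)}{y^2}\,dy=:I .$$
   It remains to show that $I\ge1/(500D^4v)$.

3. *Let $\varepsilon=1/(3D^2)$. If $2v\le y\le y_1$, or if $y=y_1$, then $\vartheta(y)\ge\varepsilon$.*

   Write $z=z(y)$ and suppose that $\vartheta=\vartheta(y)<\varepsilon$.

   Assume first that $|z|<a$. Then $y\ne y_1$, so $y\ge2v$. Markov's inequality gives $|G^{(j)}|\le(2D^2/a)^jv$ on $[0,a]$. Taylor expansion at the point $|z|$ yields $y\le ve^{2D^2\vartheta}<2v$, a contradiction.

   Now assume that $a\le|z|\le1$. On the closed upper half-disc, with the zeros of $G$ removed, a continuous argument of $G$ is
$$N\arg z+k\arg(1-z/a)+\sum_{\zeta\in Z}\operatorname{Arg}(1-\bar\zeta z),$$
   where $\arg(1-z/a)\in[-\pi,0]$. It is zero at $x_0$, and hence along the whole path up to $y_1$.

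   Since $|z|\ge a$, we have $\arg(1-z/a)\le-(\pi-\vartheta)/2$. The sum over $Z$ vanishes at the real point $|z|$. The circular arc from $|z|$ to $z$ stays at distance at least $\sin(\pi/2d)\ge1/d$ from $Z$, so the sum at $z$ is at most $d^2\vartheta$. Therefore
$$0\le(N+d^2)\vartheta-(\pi-\vartheta)/2<0,$$
   again a contradiction.

4. *The integral.*

   If $y_1\ge3v$, integration over $[2v,3v]$ gives $\pi I\ge\varepsilon/(6v)$. If $y_1<3v$, then step 3 and (4) give $\vartheta\ge\varepsilon/2$ on $[y_1,y_1e^{\varepsilon/2}]$. Hence
$$\pi I\ge\frac\varepsilon2\cdot\frac{1-e^{-\varepsilon/2}}{3v}\ge\frac{\varepsilon^2}{15v}.$$
   In both cases $I\ge1/(135\pi D^4v)$. ∎

**Theorem 6.** Let $R\ge1$ and let $k$ be an integer with $0<k<n$. The real monic polynomial $t_k$ has degree $n$, roots in $|x|\le R$, and $\|t_k\|_{\mathbb T}\le6n\,e^{H_k}$. For all $N\ge1$ it satisfies
$$c_N\ge\frac{e^{\Phi_k(N)}}{3000\,n\,(n+N)^4}-2n .$$
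If $n-k$ is even, then also
$$\|x^{n+N}\bmod t_k\|_{\mathbb T}\ge\frac{e^{H_k+\Phi_k(N)}}{12000\,n^2(n+N+1)^4}-n-1 .$$

*Proof.* Lemmas 1 and 4 give the norm bound, and also $x^Nf_k(x)\le6n\,e^{-\Phi_k(N)}$ on $[0,a]$. Lemma 4 gives $\sum_j1/|f_k'(\zeta_j)|\le2n$. The first inequality now follows from Lemma 5 with $F=f_k$.

If $n-k$ is even, then $\int_0^\pi\psi$ is an integer. So $|\theta_j-\pi|\ge\pi/n$ and $|1+\zeta_j|\ge2/n$. Lemma 4 then gives $|f_k(-1)|\ge e^{H_k}/(2n)$.

Apply Lemma 5 to $F=(1+z)f_k$. Here $v\le12n\,e^{-\Phi_k(N)}$ and $\sum1/|F'(\zeta)|\le2n^2e^{-H_k}$. The coefficient of $z^N$ in $1/F$ is $q(-1)$, where $q$ is the quotient (1). The remainder at $-1$ has modulus at least $|f_k(-1)|\,|q(-1)|-1$, which gives the second inequality. ∎

**Remark 7 (Intermediate norms).** Restricting $k$ to integers costs little. The integrand of (3) is stationary in $m$ at $m=k/\beta$, so we may differentiate in $k$ with $m$ held fixed. This gives
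$$0\le\partial_k\Phi_k(N)\le\int_0^N\frac{2\,dp}{\sqrt{4p^2+k^2}}=\operatorname{arsinh}\frac{2N}k .$$
Rounding $k\ge1$ down therefore changes $e^{\Phi_k(N)}$ by a factor of at most $4N+1$. Since $e^{H_1}\le2R$, the examples cover all norm bounds from $2R$ to $(1+R)^n$.

For $R=1$ the series of (2) and the concavity of $\operatorname{arsinh}$ give
$$H_k=n\sum_{j\ge1}\frac{(k/n)^{2j}}{2j(2j-1)}\le\frac{k^2}n\ln2,\qquad\Phi_k(n/2)\ge n\operatorname{arsinh}\frac k{\sqrt3\,n}\ge\frac k2.\tag{5}$$

**Corollary 8.** Let $M(n,\tau)$ be the largest modulus of an entry of $T^{-1}$, over all monic $t$ of degree $n$ with roots in the closed unit disc and $\|t\|_\infty\le2^\tau$. If $\tau/\lg n\to\infty$ and $\tau/n\to0$, then
$$\lg M(n,\tau)\sim\sqrt{2\ln2}\;\lg(3+2\sqrt2)\,\sqrt{n\tau}=2.994\ldots\sqrt{n\tau}.$$

*Proof.* Use Theorem 3 with $e^{H_k}=(n+1)2^\tau$. Use Theorem 6 with the largest integer $k$ such that $6ne^{H_k}\le2^\tau$. By (5), both choices have $k\sim\sqrt{2n\tau\ln2}$. Since $k/n\to0$, dominated convergence in (3) gives
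$$\frac{\Phi_k(n)}k\longrightarrow\int_0^1\frac{dp}{\sqrt{p(p+1)}}=\ln(3+2\sqrt2).\qquad∎$$

At the other end of the range, $t=(x-1)^n$ has $c_n=\binom{2n-1}n$. So the exponent $(\rho+1)n$ in the bound on $T^{-1}$ in [PT14, Lemma 10] should read $(\rho+2)n$. This affects only constants there.

## 5 Boolean complexity of approximate division

**Problem 1 (Division with remainder).** Let $s$ have degree at most $2n$, with $\|s\|_\infty\le2^{\tau_1}$. Let $t$ be monic of degree $n$, with $\|t\|_\infty\le2^{\tau_2}$ and roots in $|x|\le2^\rho$. Compute all coefficients of the quotient $q$ and the remainder $r$ within $2^{-\ell}$.

The input is given by binary expansions, and each digit read costs one operation. We assume
$$\ell\ge1,\qquad\tau_1\ge0,\qquad0\le\rho\le\tau_2,\qquad2\lg n\le\tau_2\le n(\rho+1).\tag{6}$$
The conditions $\rho\le\tau_2\le n(\rho+1)$ essentially say that neither bound on $t$ is redundant. Indeed, the roots never exceed $1+2^{\tau_2}$, and the coefficients never exceed $2^{n(\rho+1)}$.

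**Theorem 9.** Assume (6) and let $L=\ell+\tau_1+n\rho+\sqrt{n\tau_2}$.

1. Problem 1 can be solved in $O_B(n\lg n\;\mu(L))$, with input and working precision $O(L)$.
2. If $n$ exceeds an absolute constant, every algorithm for Problem 1 reads $\Omega(nL)$ digits on some input. This holds even if $t$ is fixed in advance and only the constant term of $q$ is required. It holds in expectation for randomized algorithms with error probability at most $1/3$.

*Proof of 1.* We follow Schönhage's method of evaluation and interpolation on a circle [Sch82], and choose the radius by Harnack's inequality. Note that $\tau_2-n\rho\le\min\{n,\tau_2\}$, so $\tau_2\le L$.

Let $h=\ln((n+1)2^{\tau_2})$ and $y=\sqrt{h/n}$. The function $h-\ln|f|$ is nonnegative and harmonic in $|z|<2^{-\rho}$, and equals $h$ at $0$. On the disc $|z|\le\varrho_0:=2^{-\rho}e^{-y}$ it is therefore at most $h\coth(y/2)\le h+2h/y$. So $|f|\ge e^{-2\sqrt{nh}}$ on this disc, and
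$$A(z)=\frac{z^{2n}s(1/z)}{f(z)}=\sum_jA_jz^j$$
is bounded there by $M=(2n+1)2^{\tau_1}e^{2\sqrt{nh}}$. Both $M$ and $\varrho_0^{-n}$ are $2^{O(L)}$. For $0\le j\le n$ we have $A_j=q_{n-j}$.

Let $K$ be the power of two with $n<K\le2n$, and let $\ell'=\ell+\tau_2+\lg(n+1)+2$. Choose an integer $J=O(L)$ such that $\varrho=2^{-J/K}$ satisfies
$$(\varrho/\varrho_0)^K\le2^{-\ell'-2}\varrho_0^n/M.$$
For $0\le j\le n$,
$$\frac1K\sum_{\omega^K=1}\frac{A(\varrho\omega)}{(\varrho\omega)^j}=A_j+\sum_{i\ge1}A_{j+iK}\,\varrho^{iK}.$$
By Cauchy's estimate the last sum has modulus at most $2^{-\ell'-1}$.

We compute the left-hand sides by scalings, three FFTs and $K$ divisions. All numbers are bounded by $2^{O(L)}$, including $\varrho^{-n}$, and all divisors have modulus at least $2^{-O(L)}$. Each of these stages thus magnifies absolute errors by at most $2^{O(L)}$. Hence $O(L)$-bit arithmetic gives $q$ within $2^{-\ell'}$. One more FFT multiplication gives $r=s-tq$ within $2^{-\ell}$. There are $O(n\lg n)$ arithmetic operations in all.

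*Proof of 2.* We first find an admissible $t$ with
$$\lg c_N=\Omega(n\rho+\sqrt{n\tau_2})\qquad\text{for }n/2\le N\le n.\tag{7}$$
The divisor $x^{n-1}(x-2^\rho)$ has $\lg c_N=N\rho$. This suffices if $\rho\ge1$, because then $\sqrt{n\tau_2}\le\sqrt2\,n\rho$.

If $\rho<1$, then $\tau_2\le2n$. Take $R=1$ and $k=\lfloor\sqrt{n\tau_2}/2\rfloor<n$ in Theorem 6. For large $n$, (5) gives $\|t_k\|_\infty\le6n\,2^{\tau_2/4}\le2^{\tau_2}$ and $\lg c_N\ge k/2$ for $n/2\le N\le n$. The better of the two divisors satisfies (7).

By (1), the constant term of the quotient is $q_0=\sum_{N=0}^nc_Ns_{n+N}$. Run the algorithm on $s=0$, and consider the digit of weight $2^i$ in $s_{n+N}$, where
$$2^{1-\ell}/c_N<2^i\le2^{\tau_1}.$$
Changing this digit gives an admissible input and moves $q_0$ by more than $2^{1-\ell}$. No output is correct for both inputs. So the digit must be read, with probability at least $1/3$ in the randomized case. By (7) there are $\Omega(L)$ such digits for each $N\in[n/2,n]$. ∎

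## 6 Exact division of integer polynomials

Theorem 9 concerns approximate input. The exponent $3/2$ also occurs for short exact input. We use the following theorem of Belov and Konyagin.

**Proposition 10 ([BK96]).** There is a constant $C_0\ge1$ with the following property. For every integer $K\ge3$ there are integers $\alpha_1\ge\dots\ge\alpha_K\ge1$ such that $\sum_{j=1}^K\alpha_j\cos j\theta\ge-C_0\ln^3K$ for all real $\theta$.

Such cosine sums are known to give products of small norm [Odl82, BK96]. We repeat that argument while keeping track of the degree.

**Theorem 11.** There is a constant $C$ such that the following holds for all large $n$ and $C\lg^4n\le\tau\le n$. Some monic $t\in\mathbb Z[x]$ of degree $n$, with $\|t\|_\infty\le2^\tau$ and roots in the closed unit disc, has
$$\lg c_N=\Omega\big(\sqrt{n\tau}/\lg^{7/2}n\big)\qquad\text{for all }N\ge n/2.$$
In particular, writing the quotient of $x^{2n}$ by $t$ in binary takes $\widetilde\Omega(n^{3/2}\sqrt\tau)$ bits.

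*Proof.* Let $B=C_0\ln^3n$ and $3\le K\le n$. Take $\alpha_j$ from Proposition 10 and put $F(z)=\prod_{j\le K}(1-z^j)^{\alpha_j}$.

The $\alpha_j$ are cosine coefficients of a nonnegative function with mean $B$, so $\alpha_j\le2B$. Hence $\deg F\le BK(K+1)$ and $S:=\sum_j\alpha_j\le2BK$.

Let $\varrho=S/(S+1)$. On $\mathbb T$ we have $|1-z|\le\varrho^{-1/2}|1-\varrho z|$, and so
$$\ln|F(e^{i\theta})|\le\frac12-\sum_{l\ge1}\frac{\varrho^l}l\sum_j\alpha_j\cos(jl\theta)\le\frac12+B\ln(S+1).$$
Thus $\lg\|F\|_{\mathbb T}\le C\lg^4n$ for an absolute constant $C$.

Choose
$$\nu=\lfloor\tau/(C\lg^4n)\rfloor,\qquad K=\lfloor\sqrt{n/(2\nu B)}\rfloor .$$
Since $\nu B=O(n/\lg n)$, we have $3\le K\le n$ for large $n$. Then $f=F^\nu$ has degree at most $n$ and $\|f\|_{\mathbb T}\le2^\tau$. Let $t(x)=x^nf(1/x)$.

The series $1/f$ dominates $\prod_{j\le K}(1-z^j)^{-\nu}$ coefficientwise. In each of the $\nu(K-1)$ factors with $j\ge2$, select either $1$ or $z^j$. The selected degree is at most $\nu K(K+1)/2\le n/2$, and a factor $1/(1-z)$ completes it to any $N\ge n/2$. Therefore $c_N\ge2^{\nu(K-1)}$. Finally $\nu(K-1)=\Omega(\sqrt{n\nu/B})$, which is the claimed bound. ∎

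Theorem 9 with $\ell=2$, followed by rounding, computes this quotient and its remainder exactly in $\widetilde O_B(n^{3/2}\sqrt\tau)$. So the bound of Theorem 11 is also tight up to logarithmic factors.

## Appendix

*Proof of Lemma 1.* We use the coordinate $w=(1-z)/(1+z)$. The points $0,a,\infty$ become $1,\beta,-1$, and $E$ becomes $\{i\eta:|\eta|\ge\gamma\}$. Let $Q(w)=\sqrt{w^2+\gamma^2}$, with the principal branch.

For $\gamma>0$, the map $\xi=\operatorname{arsinh}(w/\gamma)$ sends $U$ onto the strip $|\operatorname{Im}\xi|<\pi/2$. The Green function of the strip with a real pole $\xi_0$ is $\ln|\coth((\xi-\xi_0)/2)|$. So, for a pole $z_0$ with real coordinate $w_0$,
$$g(z,z_0)=\ln\Big|\frac{Q(w)+Q(w_0)}{w-w_0}\Big|,\qquad\frac d{dw}\ln\frac{Q(w)+Q(w_0)}{w-w_0}=-\frac{w_0+wQ(w_0)/Q(w)}{w^2-w_0^2}.\tag{8}$$
These formulas also hold in $U$ when $\gamma=0$, including our convention for $z_0=\infty$. The definition of $\gamma$ gives
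$$Q(1)^2=\frac{1-\beta^2}{1-\sigma^2},\qquad Q(\beta)=\sigma Q(1).$$

**Part 1.** By (8), $g(0,\infty)=\ln Q(1)$ and $g(0,a)=\operatorname{artanh}\sigma+b$. Comparison with (2) gives $u(0)=0$. On $E$ the Green functions vanish, so $u=H_k$.

On $\mathbb T\setminus E$ the number $Q(w)$ is real and $|w-w_0|^2=Q(w_0)^2-Q(w)^2$. Hence $g=\operatorname{artanh}(Q(w)/Q(w_0))$ there. With $X=Q(w)/Q(\beta)$, the convexity of $\operatorname{artanh}$ gives
$$u-H_k=m\big(\operatorname{artanh}(\sigma X)-\sigma\operatorname{artanh}X\big)\le0 .$$

**Part 2.** If $\gamma=0$, then $u=k\ln|1-Rz|-k\ln|1-az|$ in the disc. Take
$$\psi(\theta)=\frac1{2\pi}\Big(n-k\,\frac{1-a^2}{|e^{i\theta}-a|^2}\Big).$$
The Poisson kernel is at most $1/\beta\le n/k$, and it takes its maximum only at $\theta=0$. The claims follow from the Poisson formula.

Now let $\gamma>0$, so that $m=n$. Let $\omega_{z_0}$ be the harmonic measure of $U$ at $z_0$. Up to an additive constant,
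$$g(z,z_0)=\int\ln|z-\zeta|\,d\omega_{z_0}(\zeta)-\ln|z-z_0|,$$
where the last term is absent for $z_0=\infty$. Since $u(0)=0$, the required representation holds with the measure $n\omega_\infty-k\omega_a$, whose mass is $n-k$.

To find its density, add the normal derivatives given by (8) on the two sides of $E$ and divide by $2\pi$. In the variable $\eta=\tan(\theta/2)$ this gives
$$d\omega_{z_0}=\frac{|\eta|\,Q(w_0)}{\pi(\eta^2+w_0^2)\sqrt{\eta^2-\gamma^2}}\,d\eta\qquad(|\eta|>\gamma).$$
Using $d\eta=(1+\eta^2)\,d\theta/2$ and $kQ(\beta)=n\sigma^2Q(1)$, we obtain on $E$
$$\psi=\frac n{2\pi}\sqrt{(1-\beta^2)(1-\sigma^2)}\;\frac{|\eta|\sqrt{\eta^2-\gamma^2}}{\eta^2+\beta^2}.$$
This density has the stated properties.

**Part 3.** Write $x=e^{-2y}$ with $y>b$, so that $w=\tanh y$. Put $p=-xu'(x)$ and $P=1+2p/m$. Also put $Y=\sinh y$, $B=\sinh b$ and $C=\sigma\cosh b$. From (8) and $dw/dy=1-w^2$,
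$$P=\frac{\sigma\beta(1-w^2)+(1-\sigma^2)\,Q(1)\,w\,Q(w)}{w^2-\beta^2}=\frac{BC+Y\sqrt{Y^2-B^2+C^2}}{Y^2-B^2}.$$
The map $P\mapsto Y=(PB+C)/\sqrt{P^2-1}$ is a decreasing bijection from $(1,\infty)$ onto $(B,\infty)$. It inverts the relation above, because it gives
$$Y^2-B^2=\frac{B^2+2PBC+C^2}{P^2-1},\qquad Y^2-B^2+C^2=\frac{(B+PC)^2}{P^2-1}.$$
So $p$ increases from $0$ to $\infty$ as $x$ runs over $(0,a)$, and
$$\sinh y=\frac{(2p+m)\sinh b+k\cosh b}{2\sqrt{p(p+m)}}.$$
Consequently $u(x)+N\ln x$ is largest where $p=N$. The maximum tends to $0$ as $N\to0$, and its derivative with respect to $N$ is $\ln x=-2y$. By (3), the maximum equals $-\Phi_k(N)$. ∎
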